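# How Deep Must the Stack Be? Limits of Games over Kernel-Smoothed Expert Ratings

Claude

*Autonomous unpublished manuscript*

## Abstract

Rass, König and Schauer model advanced persistent threats as zero-sum games whose payoffs are Gaussian kernel estimates built from expert ratings. They solve such a game through an infinite stack of real matrices, which holds the derivatives of the estimates at a cutoff. We determine how much of this stack is needed when it is solved layer by layer.

Suppose that ratings, bandwidths and cutoff are algebraic numbers, and that no rating exceeds the cutoff. Then no derivative beyond order $2nm-2$ affects the lexicographic equilibria of an $n\times m$ game, however many experts were asked. With bandwidths chosen per cell, order $2n^2-O(n)$ can be necessary in $n\times n$ games. For arbitrary real data and at most $N$ ratings per cell, the worst case is $\Theta(n^2N)$ instead.

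Now take one common algebraic bandwidth, the scale $1,\dots,d$ and the cutoff $d$. For $d\ge4$, the derivatives that can matter are exactly those of order $0,\dots,d-2$ other than the second. In exact arithmetic, fictitious play on the stack approaches the lexicographic equilibria of every such game if and only if $d\le3$. With Silverman's bandwidth rule, it fails already for $d=3$.

## 1 Introduction

A defender facing an advanced persistent threat rarely has reliable loss figures. What is usually available is a list of expert opinions for each pair of a defense and an attack. Rass, König and Schauer [1] smooth each list by a Gaussian kernel density estimator (KDE) and use the resulting densities as payoffs. The defender prefers the density that is smaller just below a risk acceptance threshold $a$.

This preference is decided by the derivatives at $a$. The game thus becomes an infinite stack of real matrix games, in which each layer breaks the ties left by the layers above it. An implementation must stop at some layer, and it must use the layers that it keeps. We study both requirements.

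### 1.1 Related Work

The derivative representation and the use of fictitious play go back to Rass [2]. Bürgin, Epperlein and Wirth [3] showed that distribution-valued games need not have a saddle point, as Fishburn [6] had observed for non-Archimedean utilities. This led to the lexicographic equilibrium [4, 5], which always exists and which a sequence of linear programs computes for a finite stack.

The corrected version of [1] asserts that fictitious play on the stack finds such an equilibrium, and that a sufficiently deep finite stack is enough. It gives no bound on the depth. Earlier counterexamples leave both assertions untouched. The one in [2] uses densities with different supports. In the one from [3], the top matrix has a unique equilibrium, which is then the lexicographic one. For piecewise polynomial densities the stack is finite [4, Prop. 4.3], but we know of no earlier depth bound for Gaussian estimates. Recent lower bounds for fictitious play, such as [7], concern its speed in real-valued games.

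We build on the bound of Kalai, Moitra and Valiant [8] for zeros of Gaussian mixtures, and on Valiant's universality of the determinant [9]. Lemma 7 is a relative of Mills' formula for the derivative of a game's value [10] and of the generic determinacy of outcomes in zero-sum games [11].

### 1.2 Our Contribution

The question of this work is:

> **Which layers of the stack can change the recommended defense?**

We use the derivatives as [1] computes them, without rescaling the densities after truncation. All ratings are at most $a$, and arithmetic is exact.

1. **Size of the game.** For algebraic data, the depth is at most $2nm-2$, regardless of the number of experts. For square games with cell-dependent bandwidths, the constant 2 is optimal. For arbitrary real data, the worst-case depth grows linearly with the number of experts (Theorem 4).
2. **Size of the scale.** For a common algebraic bandwidth on the scale $1,\dots,d$ with $a=d$, we list all layers that can matter. The second derivative is never among them (Theorem 5).
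3. **Fictitious play.** In the setting of item 2, fictitious play is correct for all games exactly if $d\le3$. For $d\ge4$ it can miss the only optimal defense, even when the game has a true saddle point (Theorem 9). With Silverman's rule, which [1] uses, it fails on the scale low/medium/high (Theorem 10).

### 1.3 Organization of the Paper

Section 2 fixes the model, and Section 3 gives an example that can be checked by hand. Sections 4 and 5 bound the depth by the size of the game and of the scale. Section 6 treats fictitious play. Section 7 discusses the assumptions, and Section 8 concludes. The Depth Theorem is proved in the appendix.

## 2 Preliminaries and Notation

### 2.1 Survey Games

Let $\varphi_{x,h}$ be the normal density with mean $x$ and standard deviation $h$. We call it a *kernel*. Distinct kernels are linearly independent.

**Definition 1 (Survey Game).** Fix a cutoff $a>1$. A *survey game* is an $n\times m$ matrix $(f_{ij})$ whose entries have the form $\frac1N\sum_{l=1}^N\varphi_{x_l,h}$, with ratings $x_l\in[1,a]$. The number $N$ and the bandwidth $h$ may depend on the cell. The game is *algebraic* if $a$, all ratings and all bandwidths are algebraic numbers.

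Rational data are algebraic, and so are the bandwidths that Silverman's rule derives from them.

For a linear combination $f$ of kernels, put $\ell_k(f)=\sqrt{2\pi}\,(-1)^kf^{(k)}(a)$. With the monic Hermite polynomials $\mathrm{He}_k$,

$$\ell_k(\varphi_{x,h})=h^{-k-1}\,\mathrm{He}_k\!\Big(\frac{a-x}{h}\Big)\,e^{-(a-x)^2/(2h^2)}.\tag{1}$$

For $f\ne0$, the *order* $\operatorname{ord}f$ is the least $k$ with $\ell_k(f)\neq0$. We write $f\prec g$ if $\ell_k(g-f)>0$ for $k=\operatorname{ord}(g-f)$. This is the comparison rule of [1]. The matrix $\mathbf A_k=(\ell_k(f_{ij}))$ is *layer* $k$ of the stack.

### 2.2 Lexicographic Equilibria

The defender chooses rows and minimizes, and the attacker chooses columns and maximizes. Mixed strategies $\mathbf p,\mathbf q$ give the *outcome* $F(\mathbf p,\mathbf q)=\sum_{i,j}p_iq_jf_{ij}$. We formalize the layer-by-layer solution of [4, 5] as follows.

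**Definition 2 (Equilibrium and Depth).** Let $P_0,Q_0$ be the strategy simplices. Let $P_{k+1},Q_{k+1}$ be the sets of optimal strategies in the game with payoff $\ell_k(F(\mathbf p,\mathbf q))$ on $P_k\times Q_k$. The *lexicographic equilibria* are the elements of $\bigcap_kP_k\times Q_k$. Layer $k$ is *decisive* if $P_{k+1}\times Q_{k+1}\ne P_k\times Q_k$. The *depth* is the supremum of the decisive layers, or 0 if there are none.

All these sets are nonempty, compact and convex. On $P_k\times Q_k$ the payoffs of layers $0,\dots,k-1$ are constant, and layer $k$ is decisive exactly if its payoff is not. Hence:

$$\text{layer $k$ is decisive}\iff\text{two outcomes on $P_k\times Q_k$ differ by a function of order $k$.}\tag{2}$$

In *fictitious play*, the opening move is arbitrary. Afterwards each player chooses a pure $\preceq$-best reply to the opponent's empirical frequencies, with any tie-breaking. These frequencies are rational, and a $\preceq$-best reply is also a best reply in $\mathbf A_0$.

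### 2.3 Known Results

- **(F1)** Exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Lindemann–Weierstrass; see [12]).
- **(F2)** A nontrivial linear combination of $r$ kernels with pairwise distinct variances has at most $2r-2$ real zeros [8].
- **(F3)** Every $G\in\mathbb Q[X_2,\dots,X_r]$ equals $\det(\mathbf B_1+\sum_{i\ge2}X_i\mathbf B_i)$ for some rational square matrices $\mathbf B_i$ [9].
- **(F4)** In a real zero-sum matrix game, all accumulation points of simultaneous or alternating fictitious play are equilibria [13].
- **(F5)** Let $\mathbf x,\mathbf y\in\mathbb R^L$ have equal sums, and let $\sum_i(x_i-t)_+\le\sum_i(y_i-t)_+$ for all real $t$. Then $\mathbf x$ is a convex combination of permutations of $\mathbf y$ (Hardy–Littlewood–Pólya, Rado; see [14]).

### 2.4 A Common Bandwidth

A *$(d,h)$-game* is a survey game with ratings in $\{1,\dots,d\}$, cutoff $a=d\ge2$, and the same algebraic bandwidth $h$ in all cells. Put $w=e^{-1/(2h^2)}$, which is transcendental by (F1). Write $\psi_s=\varphi_{d-s,h}$ for $0\le s\le d-1$. For $f=\sum_sC_s\psi_s$, define

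$$\operatorname{mass}(f)=\sum_sC_s,\qquad \mu_k(f)=\sum_sC_s\,s^k\,w^{s^2}.$$

By (1), $\ell_k$ equals $h^{-2k-1}\mu_k$ plus a combination of $\mu_0,\dots,\mu_{k-1}$. So we may use $\mu_k$ in place of $\ell_k$ in all the definitions above. Since $w$ is transcendental,

$$\text{if all }C_s\text{ are rational and }\mu_0(f)=0,\text{ then }f=0.\tag{3}$$

## 3 A Running Example

**Example 3.** Five experts rate three defenses against two attacks on the scale $1,\dots,14$. The common bandwidth is any positive algebraic number.

| | attack 1 | attack 2 |
|---|---|---|
| defense 0 | 3, 6, 7, 13, 14 | 3, 6, 7, 13, 14 |
| defense 1 | 3, 6, 7, 10, 14 | 3, 7, 7, 13, 14 |
| defense 2 | 6, 7, 13, 13, 14 | 1, 3, 6, 13, 14 |

Subtracting the density of row 0 and multiplying by 5 gives

$$\mathbf B=\begin{pmatrix}0&0\\ \psi_4-\psi_1&\psi_7-\psi_8\\ \psi_1-\psi_{11}&\psi_{13}-\psi_7\end{pmatrix},\qquad 
\mu_0(\mathbf B)=w\begin{pmatrix}0\\ w^{15}-1\\ 1-w^{120}\end{pmatrix}\begin{pmatrix}1&-w^{48}\end{pmatrix}.$$

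Up to normalization, $Q_1$ is the single point $\mathbf q=(w^{48},1)$, and $P_1$ is the segment from defense 0 to $\mathbf p=(0,\,1-w^{120},\,1-w^{15})$. In the next layer,

$$\mu_1(\mathbf p^T\mathbf B\mathbf q)=(1-w^{120})(6w^{49}-4w^{64})+(1-w^{15})(2w^{169}-6w^{49})=2w^{64}(1-2w^{105}+w^{120}).$$

This is positive because $1+w^{120}\ge2w^{60}>2w^{105}$. So defense 0 is the only lexicographically optimal defense.

However, $w^{48}$ is irrational. Against every rational attack frequency, either defense 1 or defense 2 is strictly better than defense 0 in the top layer. Fictitious play therefore never chooses defense 0 after its opening move.

## 4 Depth and the Size of the Game

Two estimates built from many ratings can agree in many derivatives, so one expects larger surveys to need deeper stacks. Our main theorem shows that, for algebraic data, the size of the game alone bounds the depth.

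**Theorem 4 (Depth Theorem).**

(a) *Every algebraic $n\times m$ survey game has depth at most $2nm-2$, for any number of ratings.*

(b) *For every even $n\ge10$, there is an algebraic $n\times(n-1)$ survey game, with one rating per cell and cell-dependent bandwidths, of depth $2(n-2)(n-4)$. If the stack is cut above that layer, some remaining defense has total variation distance greater than $1/4$ from the unique optimal one.*

(c) *With arbitrary real data and at most $N$ ratings per cell, the depth is at most $2nmN-2$. For every even $n\ge10$, some such $n\times(n-1)$ game has depth at least $\frac12(n-2)(n-4)N-1$.*

The proof is in the appendix. Duplicating rows or columns does not change the depth. So the worst case for $n\times n$ games is $2n^2-O(n)$ with algebraic data and $\Theta(n^2N)$ with real data. By (a), a stack of $2nm-1$ layers gives the exact equilibria of every algebraic game.

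## 5 Depth and the Size of the Scale

**Theorem 5 (Decisive Layers).** *Fix an algebraic $h>0$. The set of layers that are decisive in at least one $(d,h)$-game is $\{0\}$ for $d\in\{2,3\}$, and $\{0,1,\dots,d-2\}\setminus\{2\}$ for $d\ge4$.*

### 5.1 Layers That Never Matter

**Lemma 6.** *The functionals $\operatorname{mass},\mu_0,\dots,\mu_{d-2}$ are linearly independent. For $d=3$, so are $\operatorname{mass},\mu_0,\mu_2$.*

*Proof.* In the coordinates $C_sw^{s^2}$, the functional $\mu_k$ is given by the function $s^k$, and the mass by $E(s)=e^{s^2/(2h^2)}$. A dependence would make $E$ agree with a polynomial of degree at most $d-2$ at $s=0,\dots,d-1$. By Rolle's theorem, $E^{(d-1)}$ would have a positive zero. But all derivatives of $E$ are positive on $(0,\infty)$. The second claim holds because $E$ is a strictly convex function of $s^2$. ∎

**Lemma 7.** *In every $(d,h)$-game, $\mu_2(F(\mathbf p,\mathbf q))$ is constant on $P_1\times Q_1$.*

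*Proof.* Since $w$ is transcendental, $\partial=w\frac{d}{dw}$ is a derivation of the field $\mathbb Q(w)\subset\mathbb R$. Let $\mathbf M=(\mu_0(f_{ij}))$. The rating frequencies are rational, so $\partial\mathbf M=(\mu_2(f_{ij}))$.

The value $v$ of $\mathbf M$ and the vertices of $P_1$ and $Q_1$ come from basic solutions of linear programs over $\mathbb Q(w)$, so they lie in that field. For vertices $\mathbf p,\mathbf q$,

$$\partial v=(\partial\mathbf p)^T\mathbf M\mathbf q+\mathbf p^T(\partial\mathbf M)\mathbf q+\mathbf p^T\mathbf M\,\partial\mathbf q .$$

The vector $\partial\mathbf p$ has sum $\partial1=0$ and vanishes outside the support of $\mathbf p$. On that support, all entries of $\mathbf M\mathbf q$ equal $v$. So the first term is zero, and likewise the third. Thus $\mathbf p^T(\partial\mathbf M)\mathbf q=\partial v$ for all pairs of vertices, and by bilinearity on all of $P_1\times Q_1$. ∎

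### 5.2 Constructing Games from Algebraic Relations

Example 3 rests on a quadratic relation between kernel values. The next lemma turns a general relation into a game. Let $U=\frac1d\sum_s\psi_s$.

**Lemma 8.** *Let $g_1,\dots,g_r$ be linearly independent rational combinations of the $\psi_s$, each of mass zero. Put $t_i=\mu_0(g_i)/\mu_0(g_1)$ and $\mathbf t=(t_2,\dots,t_r)$. Suppose that $G\in\mathbb Q[X_2,\dots,X_r]$ has $G(\mathbf t)=0$ and $\nabla G(\mathbf t)\ne\mathbf 0$. Let $K\ge1$ be the order of*

$$\Delta=\sum_{i\ge2}\frac{\partial G}{\partial X_i}(\mathbf t)\,(g_i-t_ig_1).$$

*Then there is a $(d,h)$-game with entries in $U+\operatorname{span}(g_1,\dots,g_r)$ and a distinguished row 0 such that:*

1. *The depth is $K$, and there is a unique lexicographic equilibrium, in which the defender plays row 0.*
2. *Row 0 is not a best reply in $\mathbf A_0$ to any rational attack strategy.*
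3. *If $K=1$, the equilibrium is a saddle point with respect to $\preceq$.*

*Proof.* Write $G$ as in (F3), with $\nu\times\nu$ matrices $\mathbf B_i$. The matrix $\mathbf E=\mathbf B_1+\sum_{i\ge2}t_i\mathbf B_i$ is singular, and Jacobi's formula gives $\frac{\partial G}{\partial X_i}(\mathbf t)=\operatorname{tr}(\operatorname{adj}(\mathbf E)\mathbf B_i)$. So $\operatorname{adj}\mathbf E\ne\mathbf 0$. Hence $\mathbf E$ has rank $\nu-1$, and $\operatorname{adj}\mathbf E=\mathbf q\mathbf p^T$ with $\mathbf p^T\mathbf E=\mathbf 0$ and $\mathbf E\mathbf q=\mathbf 0$. The matrix of functions

$$\mathbf B=\sum_{i\ge1}g_i\mathbf B_i=g_1\mathbf E+\sum_{i\ge2}(g_i-t_ig_1)\mathbf B_i$$

satisfies $\mathbf p^T\mathbf B\mathbf q=\Delta$. Changing the signs of $\mathbf p$ and $\Delta$ if necessary, we assume $\Delta\succ0$.

*Making the vectors positive.* Choose invertible matrices $\mathbf V,\mathbf S$ with $\mathbf V^T\mathbf p>\mathbf 0$ and $\mathbf S^{-1}\mathbf q>\mathbf 0$. If $K=1$, the vector $\mathbf b=\mu_1(\mathbf B)\mathbf q$ has $\mathbf p^T\mathbf b>0$, and we also require $\mathbf V^{-1}\mathbf b>\mathbf 0$. For this, let $\mathbf V$ have the columns $\mathbf b+\mathbf z_i$, where $\mathbf z_1,\dots,\mathbf z_\nu$ span $\mathbf p^\perp$ and sum to zero.

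All these conditions are open, so $\mathbf V$ and $\mathbf S$ can be taken rational. Replace $(\mathbf B,\mathbf p,\mathbf q)$ by $(\mathbf V^{-1}\mathbf B\mathbf S,\ \mathbf V^T\mathbf p,\ \mathbf S^{-1}\mathbf q)$. Scale $\mathbf p$ and $\mathbf q$ to probability vectors, and scale $\Delta$ accordingly.

*The game.* Row 0 has the entry $U$ in every column. Rows $1,\dots,\nu$ have the entries $U+\varepsilon B_{ij}$. For small rational $\varepsilon>0$, each entry has positive rational weights with sum 1, so it is the KDE of a list of ratings.

Up to a constant and a positive factor, the top layer is a zero row above $\mathbf Z=\mu_0(\mathbf B)$, and its value is 0. An attack $\mathbf q'$ is optimal exactly if $\mathbf Z\mathbf q'\ge\mathbf 0$. Since $\mathbf p>\mathbf 0$ and $\mathbf p^T\mathbf Z=\mathbf 0$, this forces $\mathbf Z\mathbf q'=\mathbf 0$, so $Q_1=\{\mathbf q\}$. In the same way, $P_1$ is the segment from row 0 to $\mathbf p$. The outcomes on it are $U+\theta\varepsilon\Delta$ for $0\le\theta\le1$. This proves claim 1.

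If $\mathbf q$ were rational, then $\mathbf Z\mathbf q=\mathbf 0$ and (3) would give $\mathbf B\mathbf q=\mathbf 0$, and so $\Delta=0$. Hence no rational $\mathbf q'$ is optimal, and $\mathbf Z\mathbf q'$ has a negative entry. This proves claim 2.

If $K=1$, every other row ties with row 0 against $\mathbf q$ in layer 0 and is strictly worse in layer 1. The attacker is indifferent against row 0. This proves claim 3. ∎

*Proof of Theorem 5.* Layer 0 is decisive in a $2\times1$ game with two different single ratings.

A difference of outcomes has mass zero. By Lemma 6, it is zero or has order at most $d-2$, so (2) excludes all later layers. Lemma 7 excludes layer 2. For $d=3$, Lemmas 6 and 7 show that all outcomes on $P_1\times Q_1$ coincide, which excludes layer 1.

Now let $d\ge4$ and $K\in\{1,\dots,d-2\}\setminus\{2\}$. By Lemma 6, there is a combination $\Delta$ of the $\psi_s$, with coefficients in $\mathbb Q[w]$, that has mass zero, order $K$ and $\mu_2(\Delta)=0$. Take $g_s=\psi_0-\psi_s$ for $1\le s\le d-1$. Then $t_s=T_s(w)$, where $T_s(z)=1+z+\dots+z^{s^2-1}$. Since $\operatorname{mass}(\Delta)=\mu_0(\Delta)=0$,

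$$\Delta=\sum_{s\ge2}c_s(w)\,(g_s-t_sg_1)\qquad\text{with }c_s\in\mathbb Q[z].$$

Applying $\partial$ to $\mu_0(g_s)=t_s\mu_0(g_1)$ gives $\mu_2(g_s-t_sg_1)=(1-w)\,w\,T_s'(w)$. So $\mu_2(\Delta)=0$ means

$$\sum_{s\ge2}c_s(w)\,T_s'(w)=0.\tag{4}$$

The field $\mathbb Q(w)$ has degree 3 over $\mathbb Q(t_2)$ and degree 8 over $\mathbb Q(t_3)$. These degrees are coprime, so $\mathbb Q(t_2,t_3)=\mathbb Q(w)$. Thus $w=W(t_2,t_3)$ for a rational function $W$ over $\mathbb Q$ whose denominator does not vanish there. Put

$$\tilde G=\sum_{s\ge2}c_s(W)\,\big(X_s-T_s(W)\big),\qquad W=W(X_2,X_3).$$

Then $\tilde G(\mathbf t)=0$, and (4) gives $\frac{\partial\tilde G}{\partial X_s}(\mathbf t)=c_s(w)$. Multiplying by a power of the denominator of $W$ yields a polynomial whose gradient at $\mathbf t$ is a nonzero multiple of this one. Lemma 8 now gives a game of depth $K$. ∎

## 6 Practical Computation by Fictitious Play

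### 6.1 One Bandwidth for All Cells

**Theorem 9.** *Fix an algebraic $h>0$, and run fictitious play in exact arithmetic.*

(a) *In a $(d,h)$-game, no layer below the top ever changes the set of best replies.*

(b) *If $d\le3$, every accumulation point is nevertheless a lexicographic equilibrium.*

(c) *For every $d\ge4$, some $(d,h)$-game has a unique lexicographic equilibrium, which is a $\preceq$-saddle point with a pure defense that is never chosen after the opening move.*

*Proof.* By (3), two replies to a rational strategy that tie in layer 0 have identical outcomes. This is (a). By (F4), all accumulation points lie in $P_1\times Q_1$. For $d\le3$, this is the set of lexicographic equilibria by Theorem 5. For (c), take the game of depth 1 from the proof of Theorem 5 and apply the three claims of Lemma 8. ∎

The authors of [1] observed experimentally that the top layer often settles a comparison. Part (a) explains this for a common bandwidth.

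### 6.2 Silverman's Rule

The implementation in [1] uses three rating levels and Silverman's rule [15]. For a cell with $N$ ratings, standard deviation $\sigma$ and interquartile range $\mathrm{IQR}$, the rule sets

$$h=0.9\,\min\{\sigma,\ \mathrm{IQR}/1.34\}\,N^{-1/5}.$$

**Theorem 10.** *For every $K\ge1$, there is a survey game with ratings in $\{1,2,3\}$, cutoff 3 and Silverman's bandwidths (with $N$ depending on the cell) in which layer $2K$ is decisive. Its lexicographic equilibria use only rows that exact fictitious play never chooses after the opening move.*

*Proof.* **Step 1: available densities.** Let $\mathcal O$ be the open set of positive histograms $(\pi_1,\pi_2,\pi_3)$ with $\pi_1<\frac14<\pi_1+\pi_2<\frac34$ and variance above $1.34^{-2}$. The histogram $\pi(\rho)=(\frac\rho2,\frac\rho2,1-\rho)$ has variance $\frac52\rho-\frac94\rho^2$. It lies in $\mathcal O$ for

$$\rho\in\Big\{\tfrac5{16},\ \tfrac13,\ \tfrac{25}{64},\ \tfrac49,\ \tfrac{15}{32}\Big\}.$$

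Fix a rational $\delta>0$ so small that these five histograms stay in $\mathcal O$ when $\pm\delta(0,-1,1)$ or $\pm\delta(1,-1,0)$ is added. Let $D$ be a large common multiple of all denominators involved.

With $N=(Dl)^5$ ratings, where $l$ is a positive integer, each of these histograms has quartiles 2 and 3. Its bandwidth is therefore $h_l=1/(\kappa l)$ with $\kappa=67D/45$. Write $f_{l,\rho}$ for the KDE with histogram $\pi(\rho)$. Then

$$\varphi_{3,h_l}=4f_{l,1/3}-3f_{l,4/9}.\tag{5}$$

**Step 2: two lists.** Let $l$ range over $l_0,\dots,l_0+K+1$. By Descartes' rule of signs, the $K+2$ functions $1,l,l^3,\dots,l^{2K+1}$ are independent on these points. So there are integers $c_l$ that annihilate all of them except the last. By (1), $\Delta=\sum_lc_l\varphi_{3,h_l}$ has order $2K$. Choose its sign so that $\Delta\succ0$.

By (5) and $\sum_lc_l=0$, we can write $\Delta=\sum_{f\in\mathcal B}f-\sum_{f\in\mathcal G}f$ for two equally long lists of densities $f_{l,1/3}$ and $f_{l,4/9}$. Their $\ell_0$-values have equal sums. Let $I$ be the smallest interval containing these values.

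As $l_0\to\infty$, we have $\ell_0(f_{l,\rho})/(\kappa l_0)\to1-\rho$. So for large $l_0$, the interval $I$ lies strictly between the $\ell_0$-values of $f_-=f_{l_0,15/32}$ and $f_+=f_{l_0,5/16}$. Append $R$ copies each of $f_-$ and $f_+$ to $\mathcal B$. Append $2R$ copies of their average $f_{l_0,25/64}$ to $\mathcal G$. This leaves $\Delta$ unchanged. Consider

$$\sum_{f\in\mathcal B}(\ell_0(f)-t)_+-\sum_{f\in\mathcal G}(\ell_0(f)-t)_+ .$$

The original entries contribute a bounded function of $t$ that vanishes outside $I$. The new entries contribute $R$ times a nonnegative tent function that is positive on $I$. So the expression is nonnegative for large $R$. By (F5), the vector of $\ell_0$-values of $\mathcal G$ is then a convex combination of permutations of that of $\mathcal B$. Let $L$ be the common length of the lists.

**Step 3: the game.** For $f\in\mathcal B$ with bandwidth $h$, put $b_1(f)=\delta(\varphi_{3,h}-\varphi_{2,h})$ and $b_2(f)=\delta(\varphi_{1,h}-\varphi_{2,h})$. By Step 1, each $f\pm b_j(f)$ is a KDE with Silverman's bandwidth. Also, $\ell_0(b_1(f))>0>\ell_0(b_2(f))$.

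The columns are the pairs $(j,c)$ with $j\in\{1,2\}$ and $1\le c\le L$. The rows are the triples $(\tau,\sigma_1,\sigma_2)$, where $\tau\in\{0,+,-\}$ and $\sigma_1,\sigma_2$ are permutations of $\{1,\dots,L\}$. We call $j$ and $\tau$ the *types*. For $\tau=0$, the entry is element number $\sigma_j(c)$ of $\mathcal G$. For $\tau=\pm$, it is $f\pm b_j(f)$, where $f$ is element number $\sigma_j(c)$ of $\mathcal B$.

**Step 4: its equilibria.** Averaging within types gives a $3\times2$ game. Its rows are $(\bar g,\bar g)$ and $(\bar f\pm\bar b_1,\bar f\pm\bar b_2)$, where $\bar f-\bar g=\Delta/L$. In this game $P_1=\{p_+=p_-\}$, and the outcome on $P_1$ is $\bar f-p_0\Delta/L$. So layer $2K$ is decisive and forces $p_0=1$.

Permuting the positions $c$ within each column type, and the rows accordingly, is a symmetry of the large game. The orbits of this group are the types. If one player's strategy is invariant, the outcome is that of the averaged game at the type totals.

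We show by induction that taking type totals maps $P_k,Q_k$ onto the corresponding sets of the averaged game. Both sets are invariant and convex, so they contain the invariant lifts of their images. The lifts of optimal strategies of the averaged game guarantee its value in layer $k$, so they are optimal. Conversely, the group average of an optimal strategy is optimal, so its image is optimal. This completes the induction. Hence layer $2K$ is decisive in the large game, and its equilibria use only rows of type 0.

**Step 5: best replies.** Let $\mathbf q$ be rational, and take a row of type 0. By Step 2, there are permutations $\sigma_1,\sigma_2$ for which the unperturbed list $\mathcal B$ has no larger top-layer loss against $\mathbf q$. The rows $(\pm,\sigma_1,\sigma_2)$ have this loss plus $\pm X$, where $X$ is the $\mathbf q$-weighted sum of the numbers $\ell_0(b_j(f))$.

If $\mathbf q$ vanishes on the columns of type 1, then $X<0$. Otherwise $X$ is a rational combination of exponentials of rational numbers, in which $e^0$ has a positive coefficient. Then $X\ne0$ by (F1). In both cases, one of the two rows is strictly better than the row of type 0. ∎

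## 7 Discussion

> **Do the results depend on the definition of equilibrium?**

Lexicographic equilibria can also be described through deviations. Call a profile *stable up to $K$* if every unilateral deviation that improves a layer $k\le K$ allows the opponent to make some earlier layer worse for the deviator than it was.

Suppose that a profile is stable up to $K-1$ but not up to $K$. An offending deviation can neither worsen nor improve an earlier layer, so it changes the outcome by a function of order $K$. For $K\ge1$, both profiles lie in $P_1\times Q_1$. Our upper bounds use nothing else, so they hold for this notion too.

The failure in Theorem 9(c) also persists. There, fictitious play converges to the profile $(\mathbf p,\mathbf q)$ of Lemma 8, and the deviation to row 0 improves layer 1 without any risk in layer 0. The lower bounds of Theorems 4 and 10 are claimed for Definition 2 only.

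> **What if the densities are rescaled after truncation?**

Rescaling the entries does not change their linear span, so the upper bounds of Theorem 4 remain valid. Fictitious play still fails for $d=6$. To see this, take $g_i=\psi_{i-1}-\psi_{6-i}$ for $i=1,2,3$ in Lemma 8. The numbers $t_2,t_3\in\mathbb Q(w)$ are algebraically dependent, and a relation of least degree has a nonzero gradient. By symmetry, each $g_i$ integrates to zero over $[1,6]$, so all entries are rescaled by the same factor. We do not claim the exact thresholds of Theorems 5 and 9 for the rescaled model.

> **Does this contradict the Approximation Theorem of [1]?**

No. That theorem asserts the existence of a suitable real matrix game. We refute the accompanying claim that fictitious play on the stack computes a lexicographic equilibrium. Implementations that treat nearly equal numbers as tied are outside our analysis.

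## 8 Conclusion

For algebraic data with ratings at most the cutoff, the stack of [1] can be cut at a depth that depends only on the size of the game. For square games with cell-dependent bandwidths, our bound is asymptotically exact. Keeping enough layers does not make fictitious play correct, because the ties that lower layers must break can occur only at irrational strategies, which it never visits.

The growth of the depth with $n$ for integer ratings and a common bandwidth remains open. Theorem 4 bounds it by $O(n^2)$ and Theorem 5 shows that it is unbounded, but we have no matching example.

## Appendix: Proof of the Depth Theorem 4

The upper bounds rest on a version of (F2) for multiple zeros. We obtain it by the classical device of running the heat equation backwards.

**Lemma 11.** *A nonzero linear combination $f$ of $r$ kernels has order at most $2r-2$.*

*Proof.* Let $K=\operatorname{ord}f$. Let $f_\tau$ arise from $f$ by decreasing all variances by a small $\tau>0$. It is jointly analytic in its argument and $\tau$, and $\partial_\tau f_\tau=-\frac12f_\tau''$. Taylor expansion gives

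$$f_\tau(a+y\sqrt\tau)=\sum_{k\ge K}\frac{f^{(k)}(a)}{k!}\,\tau^{k/2}\,\mathrm{He}_k(y).$$

Divided by $\tau^{K/2}$, this tends to a nonzero multiple of $\mathrm{He}_K(y)$, which has $K$ simple real zeros. So $f_\tau$ changes sign at least $K$ times for small $\tau$. These sign changes survive a small perturbation that makes the variances distinct. By (F2), $K\le2r-2$. ∎

For the lower bounds, fix an even $n\ge10$ and put $M=(n-2)(n-4)$. Define the weights

$$c_0=\tfrac12,\qquad c_l=(-1)^l\quad(1\le l\le M),\qquad c_{M+1}=-\tfrac12 .$$

**Lemma 12.** *Let $f_0,\dots,f_{M+1}$ be KDEs such that $\Delta=\sum_lc_lf_l$ is nonzero and has order $K\ge1$. Then there is an $n\times(n-1)$ survey game of depth $K$ whose entries are the $f_l$ and single kernels centered at $a$. In it, $P_K$ is a segment whose endpoints have total variation distance greater than $1/4$, and layer $K$ selects one endpoint. If all $\ell_0(f_l)$ are algebraic, so are the added bandwidths.*

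*Proof.* To *write the number* $y>0$ into a cell means to give it the kernel $\varphi_{a,1/y}$, whose $\ell_0$-value is $y$. Give row $i$ the sign $u_i=(-1)^i$, and give the columns the weights $\boldsymbol\omega=(\frac12,1,\dots,1)$. The *weight* of cell $(i,j)$ is $u_i\omega_j$.

With indices modulo $n$, put $\mathbf d_i=\mathbf e_i+\mathbf e_{i+1}$. These $n$ vectors span $\mathbf u^\perp$, and their only linear relation is $\sum_i(-1)^i\mathbf d_i=\mathbf 0$. In column 1, reserve the cells of $\mathbf d_1$ and $\mathbf d_4$. Assign the other $n-2$ vectors to the other columns, one each, and reserve their cells. Every column now has equally many free cells in even and in odd rows. We fill the matrix in three rounds.

1. *The given densities.* In column 1, put $f_0$ in an even row and $f_{M+1}$ in an odd row. Distribute $f_1,\dots,f_M$ over the other columns, with even $l$ in even rows and odd $l$ in odd rows, $(n-4)/2$ of each kind per column. Then $f_l$ has weight $c_l$, and each column $j\ge2$ keeps one free cell of each parity.

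2. *Balancing the columns.* Let $s_j$ be the weighted sum of the $\ell_0$-values in column $j$. Then $\sum_js_j=\ell_0(\Delta)=0$. For a large integer $\gamma_0$, the numbers $\gamma_j=\gamma_0-s_1-\dots-s_j$ are positive, and $\gamma_{n-1}=\gamma_0$. In column $j\ge2$, write $\gamma_j$ in the free even cell and $\gamma_{j-1}$ in the free odd cell. In column 1, write $\gamma_1$ in two even cells, $\gamma_0$ in two odd cells, and 1 in any remaining free cells. There is room because $n\ge10$. Every weighted column sum is now zero.

3. *Balancing the rows.* The vector of $\boldsymbol\omega$-weighted row sums is orthogonal to $\mathbf u$, so it equals $\sum_ir_i\mathbf d_i$. The $r_i$ can be taken algebraic if all $\ell_0(f_l)$ are. For a large integer $\Lambda$, write $(\Lambda-r_i)/\omega_j$ in both cells reserved for $\mathbf d_i$, where $j$ is their column.

The kernels from rounds 2 and 3 cancel in the weighted sum. Therefore

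$$\sum_{i,j}u_i\omega_jf_{ij}=\Delta,\qquad \mathbf u^T\mathbf A_0=\mathbf 0,\qquad \mathbf A_0\boldsymbol\omega=2\Lambda\mathbf 1 .$$

As $\Lambda\to\infty$, the matrix $\mathbf A_0/\Lambda$ tends to the matrix $\mathbf H$ with columns $2(\mathbf d_1+\mathbf d_4)$ and $\mathbf d_i$ for $i\ne1,4$. These columns are independent, because $\mathbf d_1$ and $\mathbf d_4$ have opposite signs in the relation above.

Let $x_i=7$ for $i=3$ and for even $i\ge6$, and let $x_i=1$ otherwise. Then $\mathbf x^T\mathbf H=8\cdot\mathbf 1^T$ and $\sum_ix_i=4n-6$. By continuity, for large $\Lambda$ the matrix $\mathbf A_0$ has rank $n-1$, and some positive probability vector $\mathbf p$ close to $\mathbf x/(4n-6)$ makes $\mathbf p^T\mathbf A_0$ constant.

Let $\mathbf q$ be $\boldsymbol\omega$ normalized. Both $\mathbf p$ and $\mathbf q$ are positive and make the opponent indifferent. So they are optimal, and every optimal strategy makes the opponent indifferent. By the rank of $\mathbf A_0$, we get $Q_1=\{\mathbf q\}$, and $P_1$ is the part of the line $\mathbf p+\mathbb R\mathbf u$ in the simplex.

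Outcomes on this segment differ by multiples of $\Delta$. So it survives until layer $K$, which selects an endpoint. The endpoints tend to $(\mathbf x\pm\mathbf u)/(4n-6)$, whose total variation distance is $n/(4n-6)>1/4$. ∎

**Lemma 13.** *There are positive algebraic numbers $\lambda_0,\dots,\lambda_{M+1}$ such that $\sum_lc_l\lambda_l^{2k+1}$ is zero for $0\le k<M$ and nonzero for $k=M$.*

*Proof.* Let $L=2M+1$, and consider the classical alternating sum over Chebyshev points,

$$S_j=\sum_{l=0}^{2L-1}(-1)^l\cos^j(l\pi/L).$$

Expanding the cosine in exponentials shows that $S_j=0$ for $j<L$ and $S_L\ne0$. For odd $j$, the symmetries $l\mapsto-l$ and $l\mapsto L-l$ give

$$S_j=4\Big(\tfrac12+\sum_{l=1}^M(-1)^l\cos^j(l\pi/L)\Big).$$

So the required sums are obtained from the distinct positive numbers $\lambda_l=\cos(l\pi/L)$ for $0\le l\le M$, together with $\lambda_{M+1}=0$.

It remains to make $\lambda_{M+1}$ positive. Keep $\lambda_0=1$. The Jacobian of the $M$ equations in $\lambda_1,\dots,\lambda_M$ is $\big((2k+1)c_l\lambda_l^{2k}\big)$, a nonsingular scaled Vandermonde matrix. By the implicit function theorem, every small rational $\lambda_{M+1}>0$ admits a nearby nonsingular solution. For it, the sum with $k=M$ is still nonzero. A nonsingular solution of a square polynomial system with rational coefficients is algebraic. ∎

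*Proof of Theorem 4.* **(a)** Let $\mathcal V$ be the real span of the entries, and let $r=\dim\mathcal V\le nm$. By (2), it suffices to show that every nonzero element of $\mathcal V$ has order at most $2r-2$.

Group the entries by bandwidth. In each group, order the kernels by decreasing rating and bring the rational coefficient vectors into echelon form. This gives a basis $g_1,\dots,g_r$ of $\mathcal V$ and distinct kernels $\chi_1,\dots,\chi_r$. Each $g_l$ equals $\chi_l$ plus a rational combination of kernels with the same bandwidth and strictly smaller ratings.

By Lemma 11, the matrix $(\ell_k(\chi_l))$ with $0\le k\le2r-2$ has rank $r$. Choose rows $k_1,\dots,k_r$ with $\det(\ell_{k_i}(\chi_l))\ne0$.

Now expand $\det(\ell_{k_i}(g_l))$ by multilinearity, choosing one kernel $\varphi_{x_l,h_l}$ from each $g_l$. By (1), each term is an algebraic multiple of $e^{-\alpha}$, with the algebraic exponent

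$$\alpha=\sum_{l=1}^r\frac{(a-x_l)^2}{2h_l^2}.$$

All ratings are at most $a$, so the choice $\chi_1,\dots,\chi_r$ is the only one that minimizes $\alpha$. Its term is nonzero. By (F1), the other terms cannot cancel it. Hence $\ell_{k_1},\dots,\ell_{k_r}$ do not vanish simultaneously on any nonzero element of $\mathcal V$.

**(b)** Take $a=3$ and $f_l=\varphi_{a,1/\lambda_l}$, with the numbers of Lemma 13. By (1), $\ell_k(\Delta)=\mathrm{He}_k(0)\sum_lc_l\lambda_l^{k+1}$. Since $\mathrm{He}_k(0)=0$ exactly for odd $k$, the order of $\Delta$ is $2M$. Lemma 12 gives the game.

**(c)** A difference of outcomes involves at most $nmN$ kernels, so the upper bound follows from (2) and Lemma 11.

For the lower bound, put $J=MN/2$. Map ratings $1<x_1<\dots<x_J<a$ to the values of $\ell_0,\dots,\ell_{J-2}$ at $\sum_i\varphi_{x_i,1}$. This is a continuous map from an open subset of $\mathbb R^J$ to $\mathbb R^{J-1}$, so it is not injective by the Borsuk–Ulam theorem.

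Take two different rating lists with the same image, and split each into $M/2$ groups of $N$ ratings. With bandwidth 1, let the first list define $f_2,f_4,\dots,f_M$ and the second $f_1,f_3,\dots,f_{M-1}$. Put $f_0=f_{M+1}=\varphi_{a,1}$. Then $\Delta\ne0$ has order at least $J-1$, and Lemma 12 completes the proof. ∎
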